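# When Condition C forces convexity of preinvex set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let η be a continuous map on $\mathbb R^n\times\mathbb R^n$ satisfying Condition C of Mohan and Neogy, and consider a set-valued program whose objective and constraint maps are cone-preinvex on $\mathbb R^n$ with respect to η. If the set of feasible points attaining some super minimal value is bounded or has an isolated point, we prove that $\eta(x,y)=x-y$, so that the program is convex. More generally, if this set has dimension $d$, then every $(d+1)$-dimensional affine subspace contains, through each of its points, a line on which the data are convex. This bound is sharp. In normed spaces, convexity is obtained for bounded solution sets when η is uniformly continuous, and for isolated solutions when η is locally Lipschitz.

**Keywords:** Set-valued maps; K-preinvex maps; Condition C; Super minimizers; Borsuk–Ulam theorem; Alexander duality

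## 1 Introduction

Invex and preinvex functions are obtained from convex ones by replacing the difference $x-y$ with a kernel $\eta(x,y)$; see, e.g. [1, 5, 16]. Much of their theory rests on two identities for η, introduced by Mohan and Neogy [8] and known as Condition C. Under this condition, differentiable invex functions are preinvex [8], and preinvexity can be characterized by generalized monotonicity [17]. Jabarootian and Zafarani [7] studied preinvex set-valued maps. Oveisiha and Zafarani [10] used Condition C to deduce K-preinvexity of a set-valued map from invariant monotonicity of its normal subdifferential. They used continuity of η in the second argument for the reverse implication, and for a sufficient condition for super efficiency in the sense of Borwein and Zhuang [2].

The purpose of these results is to reach nonconvex problems. It is therefore natural to ask which nonconvex problems remain when Condition C and continuity hold together. Zălinescu [18] observed that some standard examples for Condition C were not well defined, and the kernel in his corrected example is discontinuous. Nishioka [9] constructed continuous invexity kernels for many nonconvex functions, without Condition C, and proposed to classify invex functions by the structure of their kernels. The topology of solution sets has been studied for invex functions in [13] and for smooth Polyak–Łojasiewicz functions in [3], where convexity is recovered after a change of Riemannian metric. We know of no earlier structure theorem for continuous kernels satisfying Condition C.

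Here, we attach to every such kernel on a connected open set $D\subset\mathbb R^n$ an integer $m$, its *defect*, which vanishes only for $\eta(x,y)=x-y$. On the one hand, at each point, every $(m+1)$-dimensional subspace contains a direction along which all preinvex maps are convex. On the other hand, every nonempty solution set has dimension at least $m$ near each of its points. If $D=\mathbb R^n$ and $m\ge1$, it also has dimension at least $m$ outside every ball. Hence a program that is preinvex on $\mathbb R^n$ for such a kernel, and has a nonempty bounded solution set, is convex in the original variables. In the scalar case, the Hessian never has more negative eigenvalues than the dimension of the set of minimizers, provided this set is nonempty.

The results on convexity need no continuity of the objective or the constraints. The kernel must be continuous in the second argument and jointly continuous near the diagonal. In infinite dimensions we prove convexity under additional Lipschitz or affine hypotheses on η.

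Section 2 collects the definitions and the topological tools. The structure of kernels is studied in Section 3. Section 4 gives the consequences for set-valued optimization, with examples showing their sharpness.

## 2 Preliminaries

Throughout, $X$ is a real normed space and $D\subset X$ is nonempty, open and connected. The space $\mathbb R^n$ carries the Euclidean norm, and $S^{n-1}$ is its unit sphere. Set-valued maps have nonempty values.

**Definition 2.1.** [8, 16] *A map $\eta:D\times D\to X$ is called a C-kernel on $D$ if, for all $x,y\in D$ and $\lambda\in[0,1]$, the point $y_\lambda:=y+\lambda\eta(x,y)$ belongs to $D$ and Condition C holds:*

$$\eta(y,y_\lambda)=-\lambda\eta(x,y),\qquad \eta(x,y_\lambda)=(1-\lambda)\eta(x,y).$$

We call η *standard* if $\eta(x,y)=x-y$ for all $x,y\in D$. In that case $D$ is convex. We call η *regular* if each $\eta(x,\cdot)$ is continuous on $D$ and η is jointly continuous on some neighborhood of the diagonal of $D\times D$. Every continuous C-kernel is regular.

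**Definition 2.2.** [7, 10] *Let $K$ be a closed convex cone in a normed space $Y$. A map $F:D\rightrightarrows Y$ is K-preinvex with respect to η if*

$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(x_2+\lambda\eta(x_1,x_2))+K$$

*for all $x_1,x_2\in D$ and $\lambda\in[0,1]$. It is K-convex on a convex subset of $D$ if the inclusion holds there with $x_1-x_2$ in place of $\eta(x_1,x_2)$. The case $\lambda=1$ of K-preinvexity is called Condition A.*

For a C-kernel, write $x\sim y$ if $\eta(x,y)=x-y$, and set

$$p_x(y):=y+\eta(x,y),\qquad S(x):=\{y\in D\mid x\sim y\},\qquad T(x):=\{y\in D\mid\eta(x,y)=0\}.$$

Thus $S(x)=p_x^{-1}(x)$, and Condition C reads

$$p_y(y_\lambda)=y,\qquad p_x(y_\lambda)=p_x(y).\tag{2.1}$$

Part (ii) of the next lemma is essentially an identity used in [17]; see also the discussion in [18].

**Lemma 2.1.** *Let η be a C-kernel on $D$ and $x,y\in D$.*

*(i) The relation $\sim$ is reflexive and symmetric, and $y\sim p_x(y)$.*

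*(ii) If $x\sim y$, then $[x,y]\subset D$ and any two points of $[x,y]$ are related.*

*(iii) $p_x$ maps $D$ onto $T(x)$ and fixes $T(x)$ pointwise. Moreover, $S(x)\cap T(x)=\{x\}$.*

*(iv) If $\eta(x,\cdot)$ is continuous, then $S(x)$ and $T(x)$ are closed in $D$ and $T(x)$ is connected. If, in addition, $x$ is isolated in $T(x)$, then $S(x)=D$.*

*Proof.* The first identity in (2.1) says that $y\sim y_\lambda$. Taking $\lambda=0$ and $\lambda=1$, we get $y\sim y$ and $y\sim p_x(y)$. If $x\sim y$, then $y_\lambda$ runs through $[y,x]$. Hence $y$ is related to every point of this segment, and in particular to $x$. This proves (i).

For $w\in[y,x]$, the same observation applied to $y\sim w$ shows that $w$ is related to every point of $[w,y]$. This proves (ii).

The second identity in (2.1) with $\lambda=1$ gives $p_x\circ p_x=p_x$, and (iii) follows. If $p_x$ is continuous, then $S(x)$ and $T(x)$ are closed and $T(x)=p_x(D)$ is connected. If $x$ is isolated in $T(x)$, then $T(x)=\{x\}$, that is, $p_x\equiv x$. □

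We now recall the topological facts that we need. All coefficients are in $\mathbb Z_2$. We denote reduced singular homology by $\widetilde H_i$, where $\widetilde H_{-1}$ is $\mathbb Z_2$ for the empty space and $0$ otherwise. Alexander–Spanier cohomology is denoted by $H^j$, and its version with compact supports by $H_c^j$. The symbol $\dim$ stands for covering dimension, which is monotone on subsets of $\mathbb R^n$.

**Theorem 2.2.** [15] *Let $\Sigma=-\Sigma$ be a nonempty subset of $S^{n-1}$ and $j\geq0$. If $\widetilde H_i(\Sigma)=0$ for $0\le i\le j$, then there is no continuous odd map $\Sigma\to S^j$.*

**Theorem 2.3.** (see [12, Chapter 6] and [4, Chapter II]) *Let $A$ be a relatively closed subset of an open set $V\subset\mathbb R^n$. Then:*

*(i) $H_k(V,V\setminus A)\cong H_c^{n-k}(A)$ for every $k$;*

*(ii) $H_c^j(A)=0$ for $j>\dim A$;*

*(iii) for compact $A_0\subset A$, the sequence $H_c^j(A\setminus A_0)\to H_c^j(A)\to H^j(A_0)$ is exact.*

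**Theorem 2.4.** (see [6, Theorem 4.41 and Proposition 4.21]) *For a Serre fibration over a contractible base, the inclusion of any fibre in the total space induces isomorphisms in singular homology.*

## 3 Kernels satisfying Condition C

In this section, we study the lines on which a C-kernel agrees with $x-y$. For a regular kernel in $\mathbb R^n$ we show that their directions form a fibration over $D$. The homology of the fibre then controls both the supply of such lines and the size of the sets $T(x)$.

The first step adapts the fixed point argument by which Vlasov showed that boundedly compact Chebyshev sets are suns; see [14].

**Lemma 3.1.** *Let η be a C-kernel on $D\subset\mathbb R^n$ that is continuous in the second argument. Suppose that $x\sim y$ and $x\ne y$. Let $I$ be the connected component of $D\cap(x+\mathbb R(y-x))$ containing $x$. Then any two points of $I$ are related.*

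*Proof.* Since $\eta(x,y)\neq0$, there is a closed ball $B\subset D$, with center $y$ and radius $r>0$, on which $\|\eta(x,\cdot)\|\ge r$. By Brouwer's theorem, the map

$$w\longmapsto y-r\,\frac{\eta(x,w)}{\|\eta(x,w)\|}$$

has a fixed point $w\in B$. Then $y=w+\lambda\eta(x,w)$ with $\lambda=r/\|\eta(x,w)\|\le1$. By (2.1), $p_x(w)=p_x(y)=x$. Thus $w\in S(x)$, $y\in[x,w]$ and $\|w-y\|=r$.

This shows that every nondegenerate segment of $S(x)$ starting at $x$ can be prolonged inside $S(x)$. Since $S(x)$ is closed in $D$, it contains every point of $I$ on the same side of $x$ as $y$.

Order $I$ so that $x<y$, and let $a,b\in I$ with $a\le b$. Choose $b'\in I$ with $b'\ge\max\{b,y\}$. Then $b'\sim x$. The preceding conclusion, applied to the pair $(b',x)$, gives $b'\sim a$. Hence $a\sim b$ by Lemma 2.1(ii). □

For such a kernel, define

$$\Sigma(y):=\{u\in S^{n-1}\mid y+tu\in S(y)\text{ for some }t>0\},\qquad E:=\{(y,u)\mid y\in D,\ u\in\Sigma(y)\},$$

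and let $\pi:E\to D$ be the projection. By Lemma 3.1, $\Sigma(y)=-\Sigma(y)$. Also, if $u\in\Sigma(y)$ and the closed ball with center $y$ and radius $\varepsilon$ lies in $D$, then

$$y\sim y+tu\quad\text{and}\quad u\in\Sigma(y+tu)\qquad\text{for }|t|\le\varepsilon.\tag{3.1}$$

By Lemma 2.1(i),

$$\eta(x,y)\ne0\quad\Longrightarrow\quad\pm\frac{\eta(x,y)}{\|\eta(x,y)\|}\in\Sigma(y).\tag{3.2}$$

**Theorem 3.2.** *If η is a regular C-kernel on $D\subset\mathbb R^n$, then $\pi:E\to D$ is a Serre fibration.*

*Proof.* Let $P$ be a cube. Let $h:P\times[0,1]\to D$ and $u_0:P\to S^{n-1}$ be continuous, with $u_0(a)\in\Sigma(h(a,0))$. We must extend $u_0$ to a continuous map $u$ on $P\times[0,1]$ such that $u(a,t)\in\Sigma(h(a,t))$.

The image $Q$ of $h$ is compact. Choose $\varepsilon>0$ so that the compact set

$$N:=\{(w,y)\mid y\in Q,\ \|w-y\|\le2\varepsilon\}$$

lies in a neighborhood of the diagonal of $D\times D$ on which η is continuous. By uniform continuity there is $\delta\in\,]0,\varepsilon[$ such that $\|\eta(w,y')-\eta(w,y)\|<\varepsilon$ whenever $(w,y),(w,y')\in N$ and $\|y-y'\|\le\delta$.

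Let $y,y'\in Q$ with $\|y-y'\|\le\delta$, and let $v\in\Sigma(y)$. By (3.1), $\eta(y+\varepsilon v,y)=\varepsilon v$, and hence $\eta(y+\varepsilon v,y')\ne0$. Set

$$\tau(y,v,y'):=\frac{\eta(y+\varepsilon v,y')}{\|\eta(y+\varepsilon v,y')\|}.$$

The map τ is continuous and $\tau(y,v,y)=v$. By (3.2), $\tau(y,v,y')\in\Sigma(y')$.

Now choose $0=t_0<\dots<t_l=1$ such that $\|h(a,t)-h(a,t_i)\|\le\delta$ for all $a\in P$ and $t\in[t_i,t_{i+1}]$. Starting from $u(a,0)=u_0(a)$, define successively

$$u(a,t):=\tau\big(h(a,t_i),u(a,t_i),h(a,t)\big),\qquad t\in[t_i,t_{i+1}].$$

This is the required extension. □

Let $V\subset D$ be open and contractible, and let $y\in V$. By Theorems 3.2 and 2.4, the inclusion of the fibre induces isomorphisms

$$\widetilde H_i(\Sigma(y))\cong\widetilde H_i(\pi^{-1}(V)),\qquad i\geq-1.\tag{3.3}$$

For $i=-1$ this says that one space is empty if and only if the other is, which follows from path lifting. Taking balls for $V$ and using the connectedness of $D$, we see that $\widetilde H_i(\Sigma(y))$ does not depend on $y$, up to isomorphism.

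**Definition 3.1.** *Let η be a regular C-kernel on $D\subset\mathbb R^n$, and let $k\ge0$ be the least integer with $\widetilde H_{k-1}(\Sigma(y))\ne0$. The defect of η is $m:=n-k$.*

If $\Sigma(y)$ is empty, then $k=0$. Otherwise, Theorem 2.2 applied to the inclusion $\Sigma(y)\subset S^{n-1}$ shows that $k$ exists and $1\le k\le n$. Hence $0\le m\le n$.

**Theorem 3.3.** *(Structure of regular C-kernels) Let η be a regular C-kernel on $D\subset\mathbb R^n$ with defect $m$, and let $x\in D$.*

*(1) Every linear subspace of dimension $m+1$ meets $\Sigma(x)$.*

*(2) η is standard if and only if $m=0$.*

*(3) $\dim(T(x)\cap U)\ge m$ for every neighborhood $U$ of $x$.*

*(4) If $D$ is contractible and $m\ge1$, then $\dim(T(x)\setminus Q)\ge m$ for every compact set $Q\subset D$.*

*Proof.* Put $k=n-m$.

(1) For $k=0$ there is no such subspace. For $k=1$ the claim is that $\Sigma(x)\ne\emptyset$, which holds. Let $k\ge2$, and suppose that a subspace $L$ of dimension $m+1$ misses $\Sigma(x)$. Then $\dim L^\perp=k-1$. Orthogonal projection onto $L^\perp$, followed by normalization, gives a continuous odd map $\Sigma(x)\to S^{k-2}$. Since $\widetilde H_i(\Sigma(x))=0$ for $i\le k-2$, this contradicts Theorem 2.2.

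(2) If η is standard, then $\Sigma(x)=S^{n-1}$ and $m=0$. Conversely, let $m=0$. By (1), $\Sigma(y)=S^{n-1}$ for every $y\in D$. By (3.1), $S(y)$ is a neighborhood of $y$. Lemma 2.1(iii) shows that $y$ is isolated in $T(y)$, and Lemma 2.1(iv) gives $S(y)=D$.

(3) Let $V\subset D$ be any contractible open set containing $x$. Choose $\varepsilon>0$ such that $V$ contains the closed ball with center $x$ and radius $\varepsilon$. By (3.1) and (3.2), we have continuous maps

$$\alpha:\Sigma(x)\to V\setminus T(x),\qquad \alpha(u)=x+\varepsilon u,$$

$$\beta:V\setminus T(x)\to\pi^{-1}(V),\qquad\beta(y)=\Big(y,-\frac{\eta(x,y)}{\|\eta(x,y)\|}\Big).$$

Since $\eta(x,x+\varepsilon u)=-\varepsilon u$, we get $\beta(\alpha(u))=(x+\varepsilon u,u)$. By (3.1), the homotopy $(u,t)\mapsto(x+t\varepsilon u,u)$ stays in $\pi^{-1}(V)$. It joins the inclusion of the fibre to $\beta\circ\alpha$. Therefore, by (3.3), α is injective in reduced homology, and

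$$\widetilde H_{k-1}(V\setminus T(x))\ne0.$$

For $k=0$ this means that $V\setminus T(x)$ is empty, which is also clear from (3.2).

Since $V$ is contractible, the exact sequence of the pair gives $H_k(V,V\setminus T(x))\ne0$. By Theorem 2.3(i),

$$H_c^m(T(x)\cap V)\ne0.\tag{3.4}$$

Taking for $V$ a ball contained in $U\cap D$ and using Theorem 2.3(ii), we obtain (3).

(4) Write $T=T(x)$. By (3.4) with $V=D$, we have $H_c^m(T)\ne0$. The set $T\cap Q$ is compact, and the restriction $H_c^m(T)\to H^m(T\cap Q)$ factors through $H^m(T)$. This last group is zero, because $m\ge1$ and $T$ is a retract of the contractible set $D$. By Theorem 2.3(iii), $H_c^m(T\setminus Q)$ maps onto $H_c^m(T)$, so it is nonzero. Now apply Theorem 2.3(ii) in $D\setminus Q$. □

When $\sim$ is transitive, the sets $S(x)$ partition $D$ into convex pieces, as in the fibrations with flat fibres of [11]. The next example shows that continuous C-kernels need not be of this kind.

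**Example 3.1.** (i) On $\mathbb R^2$, let $\eta(x,y)=\theta(x-y)$, where

$$\theta(u)=\big(\operatorname{sgn}(u_1)(|u_1|-|u_2|)_+,\ \operatorname{sgn}(u_2)(|u_2|-|u_1|)_+\big).$$

The map θ retracts the plane onto the union of the axes, and $\theta(u-\lambda\theta(u))=(1-\lambda)\theta(u)$ for $\lambda\in[0,1]$. Hence η is a Lipschitz C-kernel. Here $S(x)$ is a cross, $\Sigma(x)$ has four points, and $m=1$.

(ii) On $\mathbb R^3$, the map $\eta(x,y)=(x_1-y_1,\ x_2-y_2,\ y_1x_2-y_2x_1)$ is a C-kernel, by direct substitution. The set $\Sigma(y)$ is the unit circle of the plane $v_3=y_1v_2-y_2v_1$, so $m=1$. These planes form the standard contact structure and are tangent to no foliation.

**Remark 3.1.** Theorem 3.2 fails if η is only continuous in the second argument. For $x=(s,t)$ and $y=(s',t')$ in $\mathbb R^2$ with $t,t'>0$, let $p_x(y)$ be the point nearest to $y$ in $[s-h,s+h]\times\{t'\}$, where $h=|t-t'|/t'$. In all other cases, let $p_x(y)=y$. Then (2.1) holds. Each $p_x$ is continuous, because for fixed $t>0$ we have $h\to\infty$ as $t'\downarrow0$. However, $\Sigma(x)$ has two points when $t>0$ and is empty when $t\le0$.

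In normed spaces, metric or affine hypotheses can take the place of the topological arguments.

**Theorem 3.4.** *Let $X$ be a normed space, and let η be a C-kernel on $D\subset X$ that is continuous in the second argument. Then η is standard in each of the following cases.*

*(1) $D=X$, some $T(z)$ is bounded, and there is $\ell\ge0$ such that*

$$\|\eta(x,y)-\eta(x,y')\|\le\ell(1+\|y-y'\|)\qquad\text{for all }x,y,y'\in X.\tag{3.5}$$

*(2) Some $z$ is isolated in $T(z)$, and each point of $D$ has a neighborhood $V$ and a constant $\ell$ such that*

$$\|\eta(x,y)-\eta(x,y')\|\le\ell\|y-y'\|\qquad\text{for all }x,y,y'\in V.\tag{3.6}$$

*(3) Some $z$ is isolated in $T(z)$, and each $\eta(\cdot,y)$ is the restriction of an affine map.*

*Proof.* (1) Fix $v\in X$. For $w\in X$, put $z'=p_z(w)\in T(z)$. Since $w\sim z'$, we have $p_w(z')=w$. Thus

$$\|p_w(v)-w\|\le\|v-z'\|+\ell(1+\|v-z'\|)\le c,$$

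where $c$ does not depend on $w$. Given $u\in X$, take $w=v+tu$ with $t\ge1$. By Lemma 2.1, the point $v+t^{-1}(p_w(v)-v)$ lies in $S(v)$. Its distance from $v+u$ is at most $c/t$. Letting $t\to\infty$, we get $v+u\in S(v)$. Hence $S(v)=X$.

For the other two cases, let

$$Z:=\{z\in D\mid S(z)=D\}=\bigcap_{x\in D}S(x).$$

By Lemma 2.1(iv), $Z$ is nonempty and closed in $D$. We must show that $Z=D$.

(2) It suffices to show that $Z$ is open. Let $z\in Z$. Choose $\rho>0$ and $L\ge1$ such that the open ball $V$ with center $z$ and radius $3\rho$ lies in $D$, and $p_x$ is $L$-Lipschitz on $V$ for all $x\in V$. Let

$$d:=\|x-z\|<\frac{\rho}{L(L+1)}.$$

Suppose that $T(x)$ contains a point $y=x+tv$ with $\|v\|=\rho$ and $0<t\le1$. Put $w=z+v$ and $q=p_w(x)\in S(x)$. Since $p_w(z)=w$, we have $\|q-w\|\le Ld$, and so $\|q-x-v\|\le(L+1)d$.

The point $y'=x+t(q-x)$ belongs to $S(x)$ and satisfies $\|y-y'\|\le t(L+1)d$. Both $y$ and $y'$ lie in $V$. Therefore

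$$t\rho=\|y-x\|=\|p_x(y)-p_x(y')\|\le tL(L+1)d<t\rho,$$

a contradiction. Hence $x$ is isolated in $T(x)$, and $x\in Z$.

(3) Let $z\in Z$ and $y,w\in D$. For $0<t\le1$, put $z_t=z+t(y-z)\in D$ and $w_t=p_w(z_t)$. By symmetry of $\sim$,

$$S(w_t)=\{x\in D\mid\eta(x,w_t)=x-w_t\},$$

which is the intersection of $D$ with an affine subspace. It contains $z$ and $z_t$, so it contains $y$. Thus $w_t\in S(y)$. As $t\downarrow0$, we have $w_t\to p_w(z)=w$. Hence $w\in S(y)$. □

**Remark 3.2.** Every uniformly continuous η on $X\times X$ satisfies (3.5), as one sees by subdividing $[y,y']$. Every locally Lipschitz η, and in particular every η of class $C^1$, satisfies (3.6).

## 4 Super efficient solutions

We now apply these results to set-valued optimization. Let $Y,Y'$ be normed spaces with closed convex cones $K\subset Y$ and $K'\subset Y'$, where $K$ is pointed. Consider the problem

$$\text{minimize }F(x)\qquad\text{subject to }x\in\Omega:=\{x\in D\mid G(x)\cap(-K')\ne\emptyset\}.\tag{4.1}$$

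We assume that $F:D\rightrightarrows Y$ is $K$-preinvex and $G:D\rightrightarrows Y'$ is $K'$-preinvex, with respect to the same C-kernel η on $D$. The unconstrained problem corresponds to $G\equiv\{0\}$.

Let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. Following [2, 10], $(\bar x,\bar y)$ is a *local super minimizer* if there are a neighborhood $U$ of $\bar x$ and $M>0$ such that

$$\operatorname{cl}[\operatorname{cone}(F(\Omega\cap U)-\bar y)]\cap(\mathbb B_Y-K)\subset M\mathbb B_Y,$$

where $\mathbb B_Y$ is the closed unit ball. A bounded set contains no ray, so this implies

$$(F(\Omega\cap U)-\bar y)\cap(-K)=\{0\}.\tag{4.2}$$

We call $(\bar x,\bar y)$ a *local minimizer* if (4.2) holds for some $U$. Its *solution set* is

$$W:=\{x\in\Omega\mid\bar y\in F(x)\}.$$

**Lemma 4.1.** *If $(\bar x,\bar y)$ is a local minimizer of (4.1), then (4.2) holds with $U=D$, and $T(\bar x)\subset W$.*

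*Proof.* Suppose that $x\in\Omega$ and $\bar y-k\in F(x)$ with $k\in K$. Put $x_\lambda=\bar x+\lambda\eta(x,\bar x)$. Preinvexity of $G$ gives $0\in G(x_\lambda)+K'$, so $x_\lambda\in\Omega$. Preinvexity of $F$ gives $\bar y-\lambda k-k_1\in F(x_\lambda)$ for some $k_1\in K$. For small $\lambda>0$ we have $x_\lambda\in U$, and (4.2) yields $\lambda k+k_1=0$. Since $K$ is pointed, $k=0$. This proves the first assertion.

Now let $x\in T(\bar x)$. Since $\eta(\bar x,x)=0$, Condition A gives

$$F(\bar x)\subset F(x)+K,\qquad G(\bar x)\subset G(x)+K'.\tag{4.3}$$

Hence $x\in\Omega$ and $\bar y\in F(x)+K$. By the first assertion, $\bar y\in F(x)$. □

In particular, any point of $W$ can play the role of $\bar x$ in the next two theorems.

**Theorem 4.2.** *(Dimension of the solution set) Suppose that $X=\mathbb R^n$ and η is regular. Let $(\bar x,\bar y)$ be a local minimizer of (4.1), for instance a local super minimizer. Let $d\ge0$ be an integer for which one of the following holds:*

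*(a) $\dim(W\cap U)\le d$ for some neighborhood $U$ of $\bar x$;*

*(b) $D$ is contractible and $\dim(W\setminus Q)\le d$ for some compact set $Q\subset D$.*

*Then the defect of η is at most $d$. Consequently, for every $x\in D$, every linear subspace of dimension $d+1$ contains a vector $u\neq0$ such that $F$ is $K$-convex and $G$ is $K'$-convex on the component of $D\cap(x+\mathbb Ru)$ containing $x$.*

*Proof.* By Lemma 4.1, $T(\bar x)\subset W$. In case (a), Theorem 3.3(3) gives $m\le d$. In case (b), either $m=0$, or Theorem 3.3(4) gives $m\le d$.

By Theorem 3.3(1), the given subspace contains some $u\in\Sigma(x)$. By Lemma 3.1, $\eta(x_1,x_2)=x_1-x_2$ for all $x_1,x_2$ in the stated component. On this component, preinvexity is therefore convexity. □

**Theorem 4.3.** *(Convexity of preinvex programs) Suppose that η is continuous in the second argument and that $(\bar x,\bar y)$ is a local minimizer of (4.1). Assume one of the following:*

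*(1) $X=\mathbb R^n$, η is regular, and $\bar x$ is isolated in $W$.*

*(2) $X=\mathbb R^n$, η is regular, $D$ is contractible, and $W$ lies in a compact subset of $D$. For $D=\mathbb R^n$, the last condition means that $W$ is bounded.*

*(3) $D=X$ is a normed space, η satisfies (3.5), and $W$ is bounded.*

*(4) $X$ is a normed space, $\bar x$ is isolated in $W$, and η either satisfies (3.6) near each point of $D$ or is affine in the first argument.*

*Then $\eta(x_1,x_2)=x_1-x_2$ on $D\times D$. In particular, $D$ and Ω are convex, $F$ is $K$-convex and $G$ is $K'$-convex.*

*Proof.* In cases (1) and (2), Theorem 4.2 applies with $d=0$, so η is standard by Theorem 3.3(2). In cases (3) and (4), use Lemma 4.1 and Theorem 3.4 with $z=\bar x$. The remaining assertions follow from Definitions 2.1 and 2.2. □

**Corollary 4.4.** *Let $f:\mathbb R^n\to\mathbb R$ be preinvex with respect to a continuous C-kernel, and suppose that $\operatorname{argmin}f\ne\emptyset$.*

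*(1) If $\operatorname{argmin}f$ is bounded, then $f$ is convex.*

*(2) At every point where $f$ is twice differentiable, its Hessian has at most $\dim(\operatorname{argmin}f)$ negative eigenvalues, counted with multiplicity.*

*Proof.* Take $F=\{f\}$, $K=\mathbb R_+$ and $G\equiv\{0\}$. Part (1) is Theorem 4.3(2). For (2), let $d=\dim(\operatorname{argmin}f)$. By Theorem 4.2, the Hessian cannot be negative definite on a subspace of dimension $d+1$. □

**Remark 4.1.** A minimizer is not needed in order to conclude that η is standard. By (4.3), Condition A alone implies that a level set $\{x\mid y\in F(x)+K\}$ contains $T(x)$ for each of its points $x$. The same is true of Ω. By Theorem 3.3, a regular C-kernel on $\mathbb R^n$ is therefore standard as soon as one map satisfying Condition A has one nonempty bounded level set.

Theorems 3.7 and 3.8 of [10] assume Conditions A and C. For a regular kernel on $\mathbb R^n$ and a map with a nonempty bounded level set, they are thus statements about ordinary monotonicity and K-convexity. Similarly, by [8] and Corollary 4.4, a nonconvex differentiable function on $\mathbb R^n$ with a nonempty bounded set of minimizers is not invex with respect to any continuous C-kernel. This applies to Rosenbrock's function, which is invex with respect to a polynomial kernel [9].

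**Remark 4.2.** Suppose that, as in [10, Theorem 4.3], $F$ is K-preinvex only on an abstract invex set $\Omega\subset D$. The proof of Lemma 4.1 then gives $T(\bar x)\cap\Omega\subset W$. Hence η is still standard in cases (1) and (4) of Theorem 4.3, provided that $\bar x\in\operatorname{int}\Omega$.

The same holds in cases (2) and (3) if $\operatorname{cl}W\subset\operatorname{int}\Omega$. Indeed, $T(\bar x)\cap\operatorname{int}\Omega=T(\bar x)\cap\operatorname{cl}W$ is then open and closed in the connected set $T(\bar x)$, so $T(\bar x)\subset W$. Solutions on the boundary of an abstract constraint set are not covered. Problem (4.1) carries no such restriction.

The following example shows that the dimension bound is attained.

**Example 4.1.** Let $1\le m\le n-1$, and write $x=(s,t)\in\mathbb R^{n-m}\times\mathbb R^m$. Fix a unit vector $e\in\mathbb R^{n-m}$ and set

$$\varphi(s,t)=s-\|t\|^2e,\qquad f=\|\varphi\|^2,\qquad\eta(x,y)=(\varphi(x)-\varphi(y),0).$$

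We have $\varphi(y+\lambda\eta(x,y))=\lambda\varphi(x)+(1-\lambda)\varphi(y)$. Hence η is a polynomial C-kernel and $f$ is preinvex. Each $\Sigma(x)$ is the unit sphere of $\mathbb R^{n-m}\times\{0\}$, so the defect is $m$.

The set $\operatorname{argmin}f=\varphi^{-1}(0)$ has dimension $m$. At $(e,0)$, the Hessian of $f$ is $\operatorname{diag}(2I_{n-m},-4I_m)$. Thus Corollary 4.4(2) is sharp, and $d+1$ cannot be replaced by $d$ in Theorem 4.2.

Finally, we determine what Condition C means without continuity, for functions with a unique minimizer.

**Proposition 4.5.** *Let $f:X\to\mathbb R$ have $0$ as its unique minimizer. Then $f$ is preinvex with respect to some C-kernel on $X$ if and only if $f$ is convex on every closed ray starting at $0$. If $X=\mathbb R^n$, the kernel can be chosen continuous if and only if $f$ is convex.*

*Proof.* Suppose that such a kernel exists. Lemma 4.1 gives $T(0)=\{0\}$, so $0\sim y$ for all $y$. By Lemma 2.1(ii), $f$ is convex on every segment $[0,y]$.

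Conversely, suppose that $f$ is convex on these rays. On each of them $f$ is continuous, strictly increasing and unbounded. For $y\ne0$, let $p_x(y)$ be the unique point of $\mathbb R_+y$ at which $f$ equals $f(x)$. Put $p_x(0)=x$ and $\eta(x,y)=p_x(y)-y$.

We check (2.1). If $y\neq0$ and $y_\lambda\ne0$, then these two points span the same ray, and both identities are immediate. If $y\ne0$ and $y_\lambda=0$, then $x=0$, so $p_x(y_\lambda)=0=p_x(y)$ and $p_y(y_\lambda)=y$. If $y=0$, then $y_\lambda=\lambda x$, $p_x(\lambda x)=x$ and $p_0(\lambda x)=0$.

The points $y$ and $p_x(y)$ lie on a common ray, and $f(p_x(y))=f(x)$. Hence $f$ is preinvex. The last assertion follows from Corollary 4.4(1), and from the standard kernel when $f$ is convex. □

**Example 4.2.** Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be continuous, positively homogeneous, positive outside $0$ and nonconvex. The kernel constructed above is

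$$\eta(x,y)=\Big(\frac{f(x)}{f(y)}-1\Big)y\quad(y\ne0),\qquad\eta(x,0)=x.$$

It is continuous in the first argument, and jointly continuous wherever $y\ne0$. So Corollary 4.4(1) fails if continuity is lost at a single value of the second argument.

With the norm in place of $f$, the same formula defines a smooth C-kernel on $D=\mathbb R^n\setminus\{0\}$. The function $(\|x\|-1)^2$ is preinvex with respect to it and has the compact solution set $S^{n-1}$. Thus contractibility cannot be omitted from Theorem 4.3(2).

**Remark 4.3.** Two questions are not settled here. We do not know whether Corollary 4.4(1) holds for kernels that are only continuous in the second argument; Remark 3.1 shows that our proof does not extend to them. We also do not know whether it holds for all continuous C-kernels on an infinite-dimensional Banach space.

## References

[1] A. Ben-Israel and B. Mond, What is invexity?, J. Austral. Math. Soc. Ser. B **28** (1986), pp. 1-9.

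[2] J.M. Borwein and D.M. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. **338** (1993), pp. 105-122.

[3] N. Boumal, C. Criscitiello, and Q. Rebjock, Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026).

[4] G.E. Bredon, Sheaf Theory, 2nd ed., Springer, New York, (1997).

[5] M.A. Hanson, On sufficiency of the Kuhn-Tucker conditions, J. Math. Anal. Appl. **80** (1981), pp. 545-550.

[6] A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, (2002).

[7] T. Jabarootian and J. Zafarani, Characterizations of preinvex and prequasiinvex set-valued maps, Taiwanese J. Math. **13** (2009), pp. 871-898.

[8] S.R. Mohan and S.K. Neogy, On invex sets and preinvex functions, J. Math. Anal. Appl. **189** (1995), pp. 901-908.

[9] A. Nishioka, Revisiting invex functions: explicit kernel constructions and characterizations, arXiv:2510.05523 (2025).

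[10] M. Oveisiha and J. Zafarani, Super efficient solutions for set-valued maps, Optimization (2012), DOI: 10.1080/02331934.2012.712119.

[11] V. Ovsienko and S. Tabachnikov, On fibrations with flat fibers, arXiv:1203.3709 (2012).

[12] E.H. Spanier, Algebraic Topology, McGraw-Hill, New York, (1966).

[13] V. Thoma, Z. Shen, and N. He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045 (2026).

[14] L.P. Vlasov, Approximative properties of sets in normed linear spaces, Russian Math. Surveys **28**(6) (1973), pp. 1-66.

[15] J.W. Walker, A homology version of the Borsuk-Ulam theorem, Amer. Math. Monthly **90** (1983), pp. 466-468.

[16] T. Weir and B. Mond, Pre-invex functions in multiple objective optimization, J. Math. Anal. Appl. **136** (1988), pp. 29-38.

[17] X.M. Yang, X.Q. Yang, and K.L. Teo, Generalized invexity and generalized invariant monotonicity, J. Optim. Theory Appl. **117** (2003), pp. 607-625.

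[18] C. Zălinescu, A critical view on invexity, J. Optim. Theory Appl. **162** (2014), pp. 695-704; arXiv:1203.1152.
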